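\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\lVert #1\rVert_{\phi}'}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator*{\minimize}{minimize}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[The min-max reformulation of Linear Inverse Problems]
{An elementary proof of the min-max reformulation of Linear Inverse Problems}
\author{Claude}
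\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee showed that an error constrained Linear Inverse Problem (LIP) is equivalent to a family of min-max problems, and they determined the values, minimizers and saddle points of these problems. We give a short, self-contained proof of their theorem for all values of the parameters. It uses the inequalities of Cauchy--Schwarz and Young and one explicit test vector, which is checked by expanding two squares. It needs no separation theorem, minimax theorem or strong duality. Convexity of the cost is never used, so the theorem also holds for nonconvex homogeneous costs.
\end{abstract}

\maketitle

\section{Introduction}

In a Linear Inverse Problem (LIP), a signal \(f\) has to be estimated from noisy linear measurements \(x\approx\phi(f)\) that are too few to determine it. The usual remedy is to select, among the signals consistent with the data, one that minimizes a cost \(c\) reflecting the expected structure. The \(\ell_1\)-norm serves this purpose for sparse vectors \cite{CRT,Don}, the nuclear norm for matrices of low rank \cite{RFP}, and the gauge of an atomic set in general \cite{CRPW}.

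Motivated by dictionary learning \cite{SCdict}, where the map \(\phi\) is itself a variable, Sheriff and Chatterjee \cite{SCdual,SC} found a reformulation that moves \(\phi\) from the constraint into the objective. If \(c\) is a norm and \(\norm{x}>\epsilon\), its simplest instance reads
\begin{equation}\label{eq:intro}
\min_{\norm{x-\phi(f)}\leq\epsilon}c(f)
=\min_{c(h)\leq1}\ \sup_{\ip{\lambda}{x}>\epsilon\norm{\lambda}}
\Big(2\sqrt{\ip{\lambda}{x}-\epsilon\norm{\lambda}}-\ip{\lambda}{\phi(h)}\Big).
\end{equation}
Their main result \cite[Theorem 2.10]{SC} allows homogeneous costs of any order, any exponent \(q\in\,]0,1[\) in place of \(1/2\), and a regularization parameter \(\delta\geq0\). Besides the value, it identifies all minimizers and all saddle points.\footnote{Numbered references to \cite{SC} follow the arXiv version of July 2020.}

The proof in \cite{SC} rests on ten lemmas, a strong duality theorem and a classification of the dual solutions. It analyses the point at which two convex bodies touch, separates convex sets several times, and evaluates the inner supremum by Lagrange duality under Slater's condition. Sheriff, Redel and Mohajerin Esfahani \cite{SRM} later solved the inner problem of \eqref{eq:intro} in closed form for strictly feasible LIPs, but they quote the equivalence itself from \cite{SC}. The closest general theory is gauge duality \cite{ABDFM,Fre,FMP}, which relates an LIP to a dual program by the methods of convex analysis. Duals of nonconvex homogeneous problems are studied in \cite{YY}.

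In this article we prove the whole theorem directly. From \cite{SC} we keep the plan of expressing the inner supremum through the first feasible scale \(\eta_h\) along a direction \(h\), and the scalar maximization that produces the constants. Two observations replace the rest.
\begin{itemize}[leftmargin=*]
\item The lower bound on the inner supremum is certified by an explicit combination of \(x\) and a residual \(x-t\phi(h)\). One formula covers all \(\epsilon,\delta\geq0\), whether the LIP is strictly feasible, feasible only on the boundary, or infeasible. This removes the separation arguments and the Lagrange dual.
\item The saddle points are the equality cases of one chain of three inequalities. Reading optimality conditions from weak duality is a standard device, and here it makes both strong duality and the geometry of the dual solutions unnecessary.
\end{itemize}

Section \ref{sec:results} sets up the problem and states the results, and Section \ref{sec:proofs} proves them. For completeness we also derive the facts about the dual problem on which \cite{SC} relies, although our proof of the theorem does not use them.

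\section{Problem statement and main results}\label{sec:results}

Let \(\Hn\) be a real Hilbert space of finite dimension \(n\). We write \(B(z,\rho)\) and \(B[z,\rho]\) for its open and closed balls.

\begin{assumption}\label{ass:cost}
The cost \(c:\R^K\to[0,+\infty[\) satisfies two conditions.
\begin{itemize}
\item For some \(p>0\), we have \(c(\alpha f)=\alpha^pc(f)\) for all \(\alpha\geq0\) and \(f\in\R^K\).
\item The set \(V_c\coloneqq\{f:c(f)\leq1\}\) is compact.
\end{itemize}
\end{assumption}

In \cite{SC} the set \(V_c\) is also required to be convex. We assume this only in Proposition \ref{prop:dual}.

Fix a linear map \(\phi:\R^K\to\Hn\), numbers \(\epsilon,\delta\geq0\), and \(x\in\Hn\). The LIP is
\begin{equation}\label{eq:lip}
\begin{cases}
\begin{aligned}
&\minimize_{(t,f)\in\R\times\R^K}&&t^p\\
&\text{subject to}&&c(f)^{1/p}\leq t,\quad\norm{x-\phi(f)}\leq\epsilon+\delta t.
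\end{aligned}
\end{cases}
\end{equation}
If \(\norm{x}\leq\epsilon\), it is solved by \((0,0)\). As in the theorem of \cite{SC}, \emph{we assume throughout that \(\norm{x}>\epsilon\)}.

Let \(C\) be the optimal value of \eqref{eq:lip}, and put
\[
\tau\coloneqq C^{1/p},\qquad
F\coloneqq\{f:(\tau,f)\text{ is feasible in \eqref{eq:lip}}\}.
\]
For an infeasible LIP this means \(C=\tau=+\infty\) and \(F=\emptyset\).

\subsection{Duality}
For \(\lambda\in\Hn\) and \(h\in V_c\), set
\begin{gather*}
\ell(\lambda)\coloneqq\ip{\lambda}{x}-\epsilon\norm{\lambda},\qquad
m(h,\lambda)\coloneqq\delta\norm{\lambda}+\ip{\lambda}{\phi(h)},\\
\dual{\lambda}\coloneqq\max_{h\in V_c}m(h,\lambda).
\end{gather*}
All three are positively homogeneous of order one in \(\lambda\). The last is the support function of \(\phi(V_c)+B[0,\delta]\), which is the dual function of \cite{SC}. Since \(0\in V_c\), we have \(\dual{\lambda}\geq\delta\norm{\lambda}\).

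\begin{definition}\label{def:Lambda}
Let \(\Lambda\coloneqq\{\lambda\in\Hn:\dual{\lambda}=1,\ \ell(\lambda)=\tau\}\).
\end{definition}

The objects \(C\), \(F\) and \(\Lambda\) are written \(C_\delta(\phi,x,\epsilon)\), \(F_\delta(\phi,x,\epsilon)\) and \(\Lambda_\delta(\phi,x,\epsilon)\) in \cite{SC}. The next statement, due to \cite[Theorem 2.7 and Proposition 3.10]{SC}, explains the meaning of \(\Lambda\) in the convex case.

\begin{proposition}\label{prop:dual}
Suppose that \(V_c\) is convex.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item We have \(\sup\{\ell(\lambda):\dual{\lambda}\leq1\}=\tau\), and the set of maximizers is \(\Lambda\).
\item If \(\epsilon+\delta>0\), \(\lambda\in\Lambda\) and \(f\in F\), then \(\lambda=(x-\phi(f))/\dual{x-\phi(f)}\).
\item For a feasible LIP, \(\Lambda\) is empty if and only if \(\delta=0\), \(\epsilon>0\) and \(B(x,\epsilon)\cap\image(\phi)=\emptyset\).
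\end{enumerate}
\end{proposition}

\subsection{The equivalent min-max problem}
Fix \(r>0\) and \(q\in\,]0,1[\). The set \(\Omega\coloneqq\{\lambda:\ell(\lambda)>0\}\) contains \(x\). The min-max problem is
\begin{equation}\label{eq:minmax}
\min_{h\in V_c}\ \sup_{\lambda\in\Omega}\ L(h,\lambda),
\qquad L(h,\lambda)\coloneqq r\,\ell(\lambda)^q-m(h,\lambda).
\end{equation}
A \emph{saddle point} is a pair \((h^*,\lambda^*)\in V_c\times\Omega\) such that
\[
L(h^*,\lambda)\leq L(h^*,\lambda^*)\leq L(h,\lambda^*)
\quad\text{for all }(h,\lambda)\in V_c\times\Omega.
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:cost} hold, let \(\norm{x}>\epsilon\), and put \(s(r,q)\coloneqq(1-q)(q^qr)^{\frac1{1-q}}\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The value of \eqref{eq:minmax} is \(s(r,q)\,C^{\frac{q}{p(1-q)}}\). In particular, it is finite exactly when the LIP is feasible.
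\item The minimum over \(h\) is attained. If the LIP is feasible, the set of minimizers is \(C^{-1/p}\cdot F\).
\item A saddle point exists if and only if \(\Lambda\neq\emptyset\). In that case the saddle points are exactly the pairs with
\[
h^*\in C^{-1/p}\cdot F\qquad\text{and}\qquad
\lambda^*\in(rq)^{\frac1{1-q}}\,C^{\frac{q}{p(1-q)}}\cdot\Lambda.
\]
\end{enumerate}
\end{theorem}

For \(q=p/(1+p)\) and \(r=(1+p)p^{-q}\) we get \(s(r,q)=1\), and the value is \(C\) itself. The case \(p=1\), \(\delta=0\) is \eqref{eq:intro}.

\begin{remark}
For convex \(V_c\), this is \cite[Theorem 2.10]{SC}, with three small repairs to the arXiv text.
\begin{itemize}[leftmargin=*]
\item The hypothesis printed there as \(x\notin B[x,\epsilon]\) is read as \(x\notin B[0,\epsilon]\).
\item The formula for the minimizers presupposes feasibility. Otherwise, by (i), every \(h\in V_c\) is a minimizer with value \(+\infty\).
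\item The condition \(\lambda\notin B[0,\epsilon]\) in \cite[Definition 2.6]{SC} is omitted. The proofs there do not use it, and it would make (iii) false. Indeed, take \(n=K=1\), \(\phi=\mathrm{id}\), \(c=\lvert\cdot\rvert\), \(x=3\), \(\epsilon=2\), \(\delta=0\), \(r=2\) and \(q=1/2\). Then \((1,1)\) is a saddle point of \(L=2\sqrt\lambda-\lambda h\), while \(\Lambda=\{1\}\subset B[0,\epsilon]\).
\end{itemize}
\end{remark}

\section{Proofs and discussion}\label{sec:proofs}

\subsection*{Feasibility along a ray}
We write \(f=th\) with \(t\geq0\) and \(h\in V_c\), so that the error constraint becomes
\begin{equation}\label{eq:ray}
\norm{x-t\phi(h)}\leq\epsilon+\delta t.
\end{equation}
Let \(\eta_h\) be the least \(t\geq0\) satisfying \eqref{eq:ray}, and \(+\infty\) if there is none. Since \(\norm{x}>\epsilon\), we have \(\eta_h>0\).

The constraint \(c(f)^{1/p}\leq t\) holds exactly when \(t\geq0\) and \(f\in tV_c\). For \(t>0\) this is homogeneity. For \(t=0\), note that \(c(f)=0\) puts the whole ray through \(f\) in the bounded set \(V_c\), so that \(f=0\). The LIP therefore minimizes \(t\) over the closed set of pairs \((t,h)\in[0,+\infty[\,\times V_c\) satisfying \eqref{eq:ray}. As \(V_c\) is compact, the minimum is attained if this set is non-empty. Hence
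\begin{equation}\label{eq:tau}
\tau=\min_{h\in V_c}\eta_h>0,\qquad\text{and}\qquad
\{h\in V_c:\eta_h=\tau\}=\tau^{-1}F\quad\text{if }\tau<+\infty.
\end{equation}

The link between \eqref{eq:ray} and the min-max problem is the identity
\begin{equation}\label{eq:id}
\ell(\lambda)-t\,m(h,\lambda)=\ip{\lambda}{x-t\phi(h)}-(\epsilon+\delta t)\norm{\lambda}.
\end{equation}

\begin{lemma}\label{lem:key}
Let \(h\in V_c\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \(\eta_h<+\infty\), then \(\ell(\lambda)\leq\eta_h\,m(h,\lambda)\) for every \(\lambda\in\Hn\).
\item If \(0<t<\eta_h\), then \(\ell(\lambda)>t\,m(h,\lambda)\) for some \(\lambda\in\Omega\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For \(t=\eta_h\), the right side of \eqref{eq:id} is at most zero by \eqref{eq:ray} and the Cauchy--Schwarz inequality.

(b) Put \(z\coloneqq x-t\phi(h)\) and \(\rho\coloneqq\epsilon+\delta t\). Since \(t<\eta_h\), we have \(\norm{z}>\rho\), so we may define
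\begin{equation}\label{eq:witness}
\lambda\coloneqq x+kz,\qquad
k\coloneqq\sqrt{\frac{\norm{x}^2-\epsilon^2}{\norm{z}^2-\rho^2}}>0.
\end{equation}
Then \(\lambda=(1+k)(x-\theta\phi(h))\), where \(\theta\coloneqq kt/(1+k)<\eta_h\). Consequently
\begin{equation}\label{eq:long}
\norm{\lambda}>(1+k)(\epsilon+\delta\theta)=\epsilon+k\rho.
\end{equation}
Expand the squares in \(\norm{\lambda-x}^2=k^2\norm{z}^2\) and \(\norm{\lambda-kz}^2=\norm{x}^2\). Since \(\norm{x}^2-k^2\norm{z}^2=\epsilon^2-k^2\rho^2\) by the choice of \(k\), we get
\[
2\ip{\lambda}{x}=\norm{\lambda}^2+\epsilon^2-k^2\rho^2,\qquad
2k\ip{\lambda}{z}=\norm{\lambda}^2-\epsilon^2+k^2\rho^2.
\]
Together with \eqref{eq:long}, these give
\begin{align*}
2\big(\ip{\lambda}{x}-\epsilon\norm{\lambda}\big)&=(\norm{\lambda}-\epsilon)^2-k^2\rho^2>0,\\
2k\big(\ip{\lambda}{z}-\rho\norm{\lambda}\big)&=(\norm{\lambda}-k\rho)^2-\epsilon^2>0.
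\end{align*}
The first line says that \(\lambda\in\Omega\). By \eqref{eq:id}, the second says that \(\ell(\lambda)>t\,m(h,\lambda)\).
\end{proof}

If \(\tau<+\infty\), part (a) applied to an \(h\) with \(\eta_h=\tau\) yields the usual weak duality inequality (compare \cite{Fre,FMP}):
\begin{equation}\label{eq:weak}
\ell(\lambda)\leq\tau\dual{\lambda}\quad\text{for all }\lambda\in\Hn.
\end{equation}

\subsection*{Value, minimizers and saddle points}
For \(t\in\,]0,+\infty]\), put
\[
g(t)\coloneqq s(r,q)\,t^{\frac q{1-q}},\qquad
\kappa(t)\coloneqq(rq)^{\frac1{1-q}}\,t^{\frac q{1-q}}.
\]
We use Young's inequality in the following form: for \(a,t\in\,]0,+\infty[\),
\begin{equation}\label{eq:young}
ra^q-\frac at\leq g(t),\quad\text{with equality if and only if }a=t\kappa(t).
\end{equation}
Indeed, the left side is strictly concave in \(a\). Its derivative vanishes at \(a=(rqt)^{1/(1-q)}=t\kappa(t)\), where its value is \((1/q-1)\kappa(t)=g(t)\).

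\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that, for every \(h\in V_c\),
\begin{equation}\label{eq:inner}
\sup_{\lambda\in\Omega}L(h,\lambda)=g(\eta_h).
\end{equation}
The upper bound is trivial if \(\eta_h=+\infty\). Otherwise, Lemma \ref{lem:key}(a) and \eqref{eq:young} give
\[
L(h,\lambda)\leq r\ell(\lambda)^q-\ell(\lambda)/\eta_h\leq g(\eta_h).
\]
For the lower bound, let \(0<t<\eta_h\). Take \(\lambda\) from Lemma \ref{lem:key}(b), and multiply it by a positive number so that \(\ell(\lambda)=t\kappa(t)\). Then
\[
L(h,\lambda)>r\ell(\lambda)^q-\ell(\lambda)/t=g(t),
\]
and letting \(t\uparrow\eta_h\) proves \eqref{eq:inner}. Since \(g\) is strictly increasing and \(\tau=C^{1/p}\), assertions (i) and (ii) follow from \eqref{eq:inner} and \eqref{eq:tau}.

We turn to (iii). If \(\tau=+\infty\), then \(\Lambda\) is empty, and there is no saddle point because every supremum in \eqref{eq:inner} is infinite. Let \(\tau<+\infty\) and \((h^*,\lambda^*)\in V_c\times\Omega\). Applying \eqref{eq:weak}, \eqref{eq:young} and \eqref{eq:tau} in turn, we obtain
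\begin{align*}
\min_{h\in V_c}L(h,\lambda^*)
=r\ell(\lambda^*)^q-\dual{\lambda^*}
&\leq r\ell(\lambda^*)^q-\ell(\lambda^*)/\tau\\
&\leq g(\tau)\\
&\leq g(\eta_{h^*})=\sup_{\lambda\in\Omega}L(h^*,\lambda).
\end{align*}
The number \(L(h^*,\lambda^*)\) lies between the two ends of this chain, so the pair is a saddle point if and only if the ends coincide. This happens exactly when all three inequalities are equalities, that is, when
\[
\dual{\lambda^*}=\ell(\lambda^*)/\tau,\qquad
\ell(\lambda^*)=\tau\kappa(\tau),\qquad
\eta_{h^*}=\tau.
\]
The first two conditions together say that \(\lambda^*/\kappa(\tau)\in\Lambda\), and the third says that \(h^*\in\tau^{-1}F\). Since \(\kappa(\tau)\Lambda\subset\Omega\) and \(\emptyset\neq\tau^{-1}F\subset V_c\), assertion (iii) follows.
\end{proof}

\begin{remark}
The vector \eqref{eq:witness} has a classical interpretation. By \eqref{eq:long}, the balls \(B[x,\epsilon]\) and \(B[-kz,k\rho]\) are disjoint, and \(k\) is chosen so that the origin has the same power with respect to both. Thus \(\lambda^\perp\) is their radical hyperplane \cite{Cox}. The two expansions verify the familiar fact that it passes between the balls.
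\end{remark}

\subsection*{The dual problem for convex costs}
The proof of the theorem is complete, and only the supplementary Proposition \ref{prop:dual} remains. Convexity enters once, through the textbook nearest point argument.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
(i) For \(0<t<\tau\), let \(y_t\) be the point of the compact convex set \(t\phi(V_c)\) nearest to \(x\), and put \(\lambda_t\coloneqq x-y_t\). By \eqref{eq:tau}, we have \(\norm{\lambda_t}>\epsilon+\delta t\). For every \(h\in V_c\), the nearest point satisfies \(\ip{\lambda_t}{t\phi(h)-y_t}\leq0\), whence
\[
\ip{\lambda_t}{x-t\phi(h)}\geq\norm{\lambda_t}^2>(\epsilon+\delta t)\norm{\lambda_t}.
\]
Choosing \(h\) to maximize \(m(h,\lambda_t)\) and using \eqref{eq:id}, we get
\begin{equation}\label{eq:strong}
\ell(\lambda_t)>t\dual{\lambda_t}\geq0.
\end{equation}
The positive multiple \(\lambda\) of \(\lambda_t\) with \(\ell(\lambda)=t\) therefore has \(\dual{\lambda}<1\). So the supremum is at least \(\tau\), and by \eqref{eq:weak} it equals \(\tau\). Every element of \(\Lambda\) is then a maximizer. Conversely, a maximizer has \(\ell(\lambda)=\tau<+\infty\), and \eqref{eq:weak} forces \(\dual{\lambda}=1\).

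(ii) Put \(e\coloneqq x-\phi(f)\) and \(\rho\coloneqq\epsilon+\delta\tau>0\). By \eqref{eq:id} with \(t=\tau\) and \(h=f/\tau\),
\[
0=\ell(\lambda)-\tau\dual{\lambda}\leq\ip{\lambda}{e}-\rho\norm{\lambda}
\leq\norm{\lambda}\big(\norm{e}-\rho\big)\leq0.
\]
As \(\lambda\neq0\), it follows that \(\ip{\lambda}{e}=\norm{\lambda}\norm{e}>0\). Hence \(\lambda\) is a positive multiple of \(e\), and \(\dual{\lambda}=1\) fixes the factor.

(iii) Suppose that \(\Lambda=\emptyset\). Let \(u\) be a limit point of the unit vectors \(\lambda_t/\norm{\lambda_t}\) as \(t\uparrow\tau\). By \eqref{eq:strong} and \eqref{eq:weak}, we have \(\ell(u)=\tau\dual{u}\). Both sides vanish, since otherwise \(u/\dual{u}\in\Lambda\). From \(\dual{u}=0\) we get \(\delta=0\), and also \(u\perp\image(\phi)\), because every vector of \(\R^K\) has a positive multiple in \(V_c\). From \(\ell(u)=0\) we then get
\[
\epsilon=\ip{u}{x-y}\leq\norm{x-y}\quad\text{for all }y\in\image(\phi),
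\]
so \(B(x,\epsilon)\) misses \(\image(\phi)\). If \(\epsilon\) were zero, feasibility would put \(x\) in \(\image(\phi)\). The same would hold for every \(\lambda_t\), and hence for the unit vector \(u\perp\image(\phi)\), which is impossible.

Conversely, suppose that the three conditions hold, and let \(f\in F\). Since \(\norm{x-\phi(f)}\leq\epsilon\), the point of \(\image(\phi)\) nearest to \(x\) is \(\phi(f)\). Thus \(x-\phi(f)\perp\image(\phi)\) and \(\dual{x-\phi(f)}=0\). No positive multiple of \(x-\phi(f)\) lies in \(\Lambda\), so \(\Lambda=\emptyset\) by (ii).
\end{proof}

\begin{remark}
Unlike Theorem \ref{thm:main}, the proposition fails without convexity. On \(\R^2\), take \(c(f)=\sqrt{\lvert f_1\rvert}+\sqrt{\lvert f_2\rvert}\), \(\phi=\mathrm{id}\), \(x=(1,1)\) and \(\epsilon=\delta=0\). Then \(p=1/2\), \(\tau=4\) and \(\dual{\lambda}=\norm{\lambda}_\infty\), so the dual value is \(2\) and \(\Lambda=\emptyset\). By Theorem \ref{thm:main}, problem \eqref{eq:minmax} has no saddle point here, yet its value and its minimizer still recover those of the LIP.
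\end{remark}

\section{Conclusion}
The min-max theorem of Sheriff and Chatterjee reduces to a statement about a single ray, which the Cauchy--Schwarz inequality settles in one direction and the vector \eqref{eq:witness} in the other. Young's inequality then gives the value and the minimizers, and the cases of equality give the saddle points. The reformulation is thus exact for every positively homogeneous cost with a compact unit sublevel set. Convexity matters only for the further questions of whether the duality gap vanishes and whether \(\Lambda\) is non-empty.

\end{document}
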